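# Minimax Estimation of Bounded Monotone and Convex Covariance Functions from Irregular Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Ghosh proposed to restrict the shape of the covariance function in a longitudinal model through a Bernstein polynomial sieve. We determine what such restrictions deliver. The covariance function has a known bound and is monotone, convex or concave in each argument; no further smoothness, stationarity or rank condition is imposed. We show that: (i) the largest $L_2$ metric entropy of each class, over all distributions of pairs of visit times, has exact order $\varepsilon^{-3/2}\log(1/\varepsilon)$; (ii) for $n$ subjects with at least two visits each at arbitrary noninformative times, a bounded mean of bounded variation, and bounded tenth moments, constrained least squares has mean squared error $O\{(\log n/n)^{4/7}\}$ at the visit pairs; (iii) if also the number of visits is bounded and the error variance lies in a known positive interval, maximizing the Gaussian likelihood attains this rate in predictive divergence; and (iv) the rate, including its logarithm, is minimax under the least favorable design. On the Bernstein sieve the upper bounds gain only an approximation error, and their constants do not depend on the order. For monotone covariances, noisy Gaussian data and a fixed number of independent uniform visit times, the minimax rate is $n^{-4/7}$.

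**Key Words:** Bernstein polynomial sieve, covariance function, Grothendieck inequality, longitudinal data, metric entropy, shape restriction.

## 1 Introduction

Studies of growth, disease progression and earnings usually see each subject at only a few visits. The visit times may cluster, depend on one another, or follow several different protocols. Predicting one measurement from the others requires the covariance function, whose form is seldom known. Its shape may be known, however. For example, the covariance function of growth curves is nondecreasing in each argument exactly when every gain is nonnegatively correlated with size at every age.

The linear mixed effects model (Laird and Ware 1982) specifies the covariance parametrically. Wang and Ghosh (TR 2651) made the model nonparametric by using Bernstein polynomials with Gaussian coefficients. They observed that nonnegativity, monotonicity and convexity can then be imposed on the covariance function as well as on the mean. They proved that the sieve approximates regular Gaussian processes, and they selected its order by a predictive criterion. Their theorems do not say how accurately a shape restricted covariance can be estimated.

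The existing rate theory for covariance functions rests on smoothness or low rank. It includes local smoothing (Yao et al. 2005), smooth sample paths (Cai and Yuan 2010), low rank kernels (Koltchinskii et al. 2016) and spectral regularization (Gupta and Sriperumbudur 2026). Terada and Yara (2026) analyzed general least squares estimators. Yan and Yao (2026) showed that the two-dimensional rate is minimax over their bivariate approximation classes.

Shape restrictions have been studied for stationary and isotropic covariances, which are functions of one variable (Berg and Song 2023; Y. Wang and Ghosh 2023). A nonstationary monotone covariance could be fitted by bivariate isotonic regression. On lattices and under uniform designs, that problem has squared error rate $n^{-1/2}$ up to logarithms (Chatterjee et al. 2018; Han et al. 2019), corresponding to entropy exponent 2 (Gao and Wellner 2007). Under arbitrary designs it has no uniform rate, because monotonicity says nothing about values along a decreasing curve.

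We show that shape and nonnegative definiteness together are much stronger than either alone. They give entropy exponent at most $3/2$ under every design. Estimators without any smoothing parameter therefore attain squared error $(\log n/n)^{4/7}$, and we prove that this is the exact minimax rate under the least favorable design. To our knowledge these are the first minimax rates for nonstationary monotone or convex covariance functions.

Several ideas in the proofs are borrowed. Grothendieck's inequality was used to control matrix classes under arbitrary sampling by Srebro and Shraibman (2005). The passage from empirical to general measures is due to Dudley (1978), and the risk bounds use the offset processes of Liang et al. (2015). The logarithm in the lower bound comes from conjugate Fourier series, a mechanism related to the logarithm in triangular truncation (Kwapień and Pełczyński 1970).

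Section 2 introduces the classes and the estimators. Section 3 states the entropy and risk bounds, and Section 4 gives the minimax results. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Longitudinal Models with Shape Restricted Covariance

Subject $i$ is observed at times $t_{i1},\ldots,t_{iJ_i}\in[0,1]$, where $J_i\ge2$, and

$$y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i=1,\ldots,n,\quad n\ge2. \tag{1}$$

In the *Gaussian model*, the $X_i$ are independent Gaussian processes with mean $\mu$ and covariance $K$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the $X_i$. Most of our upper bounds need only independence between subjects and

$$Ey_{ij}=\mu(t_{ij}),\qquad \operatorname{Cov}(y_{ij},y_{ik})=K(t_{ij},t_{ik})+\sigma^21\{j=k\},\qquad E|y_{ij}|^{10}\le B. \tag{2}$$

The times are fixed unless stated otherwise. When they are random, these assumptions are required conditionally on them. We assume that bounds on the mean and variance are known, and scale the response so that $|\mu(t)|\le1$ and $K(t,t)\le1$.

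### 2.1 Shape Restricted Covariance Functions

A covariance function is a symmetric nonnegative definite kernel. Equivalently, $K(s,t)=\langle x(s),x(t)\rangle$ for a curve $x$ in a real Hilbert space. Let $\mathcal M$, $\mathcal C$ and $\mathcal C^-$ be the classes of covariance functions with $K(t,t)\le1$ whose sections $K(s,\cdot)$ are all nondecreasing, all convex, and all concave, respectively. We call these the *shape classes*.

After scaling, $\mathcal M$ contains the covariance of every square integrable martingale, $\mathcal C$ contains that of every random intercept and slope model, and $\mathcal C^-$ contains that of the Brownian bridge.

The upper bounds hold on a larger class. Let $\mathcal K_A$ consist of the covariance functions with $K(t,t)\le1$ such that

- **(V1)** every section $K(s,\cdot)$ has total variation at most $A$;
- **(V2)** $\sum_r\|x(t_r)-x(t_{r-1})\|^2\le A$ whenever $t_0\le t_1\le\cdots$.

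**Lemma 1.** *Each shape class is contained in $\mathcal K_{14}$.*

We fix $A\ge14$ throughout. For the mean we use the class $\mathcal B_A$ of functions bounded by 1 with total variation at most $A$. It contains all monotone, convex and concave functions bounded by 1.

### 2.2 The Bernstein Polynomial Sieve

Let $b_{k,m}(t)=\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}$ for $m\ge2$. The mixed effects model of Wang and Ghosh has mean and covariance

$$\sum_{k=1}^m\beta_k\,b_{k,m}(t),\qquad \sum_{k,h=1}^mD_{kh}\,b_{k,m}(s)b_{h,m}(t). \tag{3}$$

The *shape restricted sieve of order $m$* requires $|\beta_k|\le1$, $D$ nonnegative definite and $D_{kk}\le1$. It also requires $\beta$ and the rows of $D$ to be monotone, convex or concave sequences, according to the shapes assumed for $\mu$ and $K$. Bernstein polynomials inherit these shapes from their coefficients, so the sieve lies inside the corresponding classes for every $m$.

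### 2.3 Least Squares, Likelihood and Predictive Divergence

For functions of one and of two variables, put

$$\|f\|_n^2=\frac1n\sum_{i=1}^n\frac1{J_i}\sum_jf(t_{ij})^2,\qquad \|F\|_n^2=\frac1n\sum_{i=1}^n\frac1{J_i(J_i-1)}\sum_{j\ne k}F(t_{ij},t_{ik})^2 .$$

We use the same notation for arrays indexed by visits or by pairs of visits.

Let $\mathcal F\subset\mathcal B_A$ and $\mathcal S\subset\mathcal K_A$ be nonempty, nonrandom, and closed in the topology of pointwise convergence. The least squares estimators are measurable minimizers

$$\hat\mu\in\arg\min_{\mu'\in\mathcal F}\|y-\mu'\|_n,\qquad \hat K\in\arg\min_{K'\in\mathcal S}\|R-K'\|_n, \tag{4}$$

where $R_{ijk}=y_{ij}y_{ik}-\hat\mu(t_{ij})\hat\mu(t_{ik})$. For a shape class or its sieve, finding $\hat K$ is a semidefinite program. For a shape class the unknown is the matrix of values at the visit times and at 0 and 1, which is then extended by bilinear interpolation.

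The mean and covariance can also be fitted in one stage. Let $\tilde\theta$ maximize the Gaussian likelihood over $\Theta=\mathcal F\times\mathcal S\times[\sigma_0^2,1]$, where $0<\sigma_0\le1$. Write $P_i^{\theta'}$ for the normal law that $\theta'=(\mu',K',\sigma'^2)$ assigns to subject $i$. With $\theta$ the true parameter, define the predictive divergence

$$\mathcal D_n(\theta')=\frac1n\sum_{i=1}^n\mathrm{KL}(P_i^{\theta},P_i^{\theta'}).$$

This is half the expected excess deviance per subject on an independent replicate of the study. The interpretation holds under (2) whether or not the data are Gaussian.

## 3 Convergence Properties

Let $\mathcal N(\varepsilon,\mathcal S,Q)$ be the smallest number of $L_2(Q)$ balls of radius $\varepsilon$ that cover $\mathcal S$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $A$ and $B$ and, where they appear, on $J$, $\sigma_0$ and $\bar f$. Put

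$$r_n=(\log n/n)^{4/7}.$$

**Theorem 1.** *The following hold for all sufficiently small $\varepsilon$.*

*(i) If $\mathcal S$ is a shape class or $\mathcal K_A$, then*
$$\sup_Q\log\mathcal N(\varepsilon,\mathcal S,Q)\asymp\varepsilon^{-3/2}\log(1/\varepsilon),$$
*where $Q$ ranges over all probability measures on $[0,1]^2$.*

*(ii) For every probability measure $P$ on $[0,1]$, $\log\mathcal N(\varepsilon,\mathcal K_A,P\otimes P)\lesssim\varepsilon^{-3/2}$. If $P$ is uniform, then $\log\mathcal N(\varepsilon,\mathcal M,P\otimes P)\asymp\varepsilon^{-3/2}$.*

**Remark:** (1) Without nonnegative definiteness, the supremum for monotone kernels is infinite. Indeed, a symmetric matrix that equals 0 before its antidiagonal and 1 after it is monotone for every symmetric choice of zeros and ones on the antidiagonal. (2) Nonnegativity cannot replace the shapes considered here. The covariances $f(s)f(t)$, with $f$ a zero-one step function, are not totally bounded even under the uniform measure.

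**Theorem 2.** *Assume (2), $\mu\in\mathcal B_A$ and $K\in\mathcal K_A$. For every design, the estimators (4) satisfy*

$$E\big(\|\hat\mu-\mu\|_n^2+\|\hat K-K\|_n^2\big)\lesssim r_n+\inf_{\mu'\in\mathcal F}\|\mu'-\mu\|_n^2+\inf_{K'\in\mathcal S}\|K'-K\|_n^2. \tag{5}$$

*If the schedules $(J_i,t_{i1},\ldots,t_{iJ_i})$ are independent draws from any one law, then (5) also holds with $\|\cdot\|_n$ replaced by the population norm, defined for nonrandom $f$ by $\|f\|^2=E\|f\|_n^2$.*

Thus least squares over correctly specified shape classes has risk $O(r_n)$. The design need not have a density, and visit times within a subject may be arbitrarily dependent.

**Theorem 3.** *Assume in addition that $J_i\le J$ for all $i$ and that $\sigma^2\in[\sigma_0^2,1]$. For every design,*

$$E\,\mathcal D_n(\tilde\theta)\le2\inf_{\theta'\in\Theta}\mathcal D_n(\theta')+Cr_n. \tag{6}$$

The constants in (5) and (6) do not depend on $\mathcal F$ or $\mathcal S$. This has a direct consequence for the choice of the sieve order.

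**Corollary 1.** *Suppose that $\mu$ is monotone, convex or concave and that $K$ lies in a shape class. Fit the matching sieve of order $m$, by least squares under the assumptions of Theorem 2 or by likelihood under those of Theorem 3.*

*(i) For every fixed design, the risk in (5) or (6) is at most $Cr_n$ for all sufficiently large $m$.*

*(ii) If the $J_i$ are fixed and each $t_{ij}$ has a marginal density bounded by $\bar f$, the risk is at most $C(r_n+m^{-1/2})$ for every $m\ge2$. It is therefore $O(r_n)$ for every $m\ge n^{8/7}$.*

Under these restrictions, no upper limit on the order and no selection criterion are needed to attain $r_n$.

## 4 Optimality of the Rates

**Theorem 4.** *Consider the Gaussian model with $\sigma^2\in[\sigma_0^2,1]$, and let $n$ be sufficiently large.*

*(i) For each shape class $\mathcal S$ there is a design with two visits per subject such that, even when $\mu=0$ and $\sigma$ are known,*
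$$\inf_{\hat K}\sup_{K\in\mathcal S}E\|\hat K-K\|_n^2\gtrsim r_n .$$
*The same lower bound holds for the risk $E\,\mathcal D_n$ of estimators with values in $\mathcal B_A\times\mathcal K_A\times[\sigma_0^2,1]$.*

*(ii) If every subject has a fixed number $J\ge2$ of visits, and all visit times are independent and uniform, then*
$$\inf_{\hat K}\ \sup_{\mu\in\mathcal B_A,\ K\in\mathcal M,\ \sigma^2\in[\sigma_0^2,1]}E\iint(\hat K-K)^2\,ds\,dt\asymp n^{-4/7}.$$

By Theorems 2 and 4, the largest minimax risk over all designs has exact order $(\log n/n)^{4/7}$ for each shape class. For monotone covariances, allowing arbitrary visit times in place of independent uniform ones costs a factor of exact order $(\log n)^{4/7}$.

## 5 Discussion

A shape restriction on a covariance function acts in two ways. It bounds the variation of each section, and it bounds the mean square quadratic variation of the process. After time is cut into $p$ suitable intervals, the first property controls one part of $K$ with entropy about $p/\varepsilon$. The second controls the remainder with entropy about $\log^2(1/\varepsilon)/(p\varepsilon^2)$. Balancing these gives Theorem 1.

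The results require known bounds and noninformative visits, and they measure error only where the design places visits. They concern least squares and maximum likelihood, and do not cover the posterior under an inverse Wishart prior. The upper bound in Theorem 4(ii) uses a different estimator, based on tests; for (4) we prove only $r_n$. We have not determined the exact rates for convex or concave covariances under uniform visits, or the gain from a growing number of independent visits. Numerical performance also remains to be studied.

## References

Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics*, 51.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

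Chatterjee, S., Guntuboyina, A., and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli*, 24.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6.

Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis*, 98.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Annals of Statistics*, 47.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2016). Estimation of low-rank covariance function. *Stochastic Processes and their Applications*, 126.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

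Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics*, 38.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49.

Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. In *Conference on Learning Theory*.

Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

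Wang, L. and Ghosh, S. K. (TR 2651). Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

Wang, Y. and Ghosh, S. K. (2023). Nonparametric estimation of isotropic covariance function. *Journal of Nonparametric Statistics*, 35.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100.

# Appendices

## A Proof of Theorem 1

We use four standard results.

- **(T1)** Monotone functions with values in $[0,1]$ have $L_2(P)$ entropy at most $C/\varepsilon$, for every $P$ (van der Vaart and Wellner 1996, Theorem 2.7.5). By the Jordan decomposition, the same holds for uniformly bounded functions of uniformly bounded variation.
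- **(T2)** Sudakov's inequality: the Euclidean entropy of $T\subset\mathbb R^N$ at radius $\delta$ is at most $C\delta^{-2}(E\sup_{v\in T}\langle g,v\rangle)^2$, with $g$ standard normal (Ledoux and Talagrand 1991, Theorem 3.18).
- **(T3)** Grothendieck's inequality: for a real matrix $G$ and vectors $u_a,v_b$ in the unit ball of a Hilbert space, $|\sum G_{ab}\langle u_a,v_b\rangle|\le2\max\sum G_{ab}f_ah_b$, the maximum being over signs $f_a,h_b$ (Pisier 2012).
- **(T4)** Put $z=\rho/(\delta\sqrt d)$. The Euclidean entropy at radius $\delta$ of the $\ell_1$ ball of radius $\rho$ in $\mathbb R^d$ is at most $Cd\log(2z)$ for $z\ge1$, and at most $Cdz^2\log(2/z)$ for $z\le1$ (Schütt 1984). In both cases it is at most $Cd\min(z^{1/2},z^{3/2})$.

Requiring the centers of a cover to belong to the covered set changes the radius by at most a factor of two.

### A.1 Proof of Lemma 1

Each section takes values in $[-1,1]$ and has at most two monotone pieces, so its variation is at most 4.

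On each of $[0,\frac12]$ and $[\frac12,1]$ there is a sign $\kappa$ such that $t\mapsto\kappa K(s,t)+4t$ is nondecreasing for every $s$. For $\mathcal M$, take $\kappa=1$. A convex function bounded by 1 has chord slopes at most 4 on the first half and at least $-4$ on the second, which settles $\mathcal C$. For $\mathcal C^-$, reverse the signs.

Write $V(t)=K(t,t)$, and let $s<t$ lie in the same half. If $\kappa=1$, then $K(s,t)\ge V(s)-4(t-s)$. If $\kappa=-1$, then $K(s,t)\ge V(t)-4(t-s)$. In either case,

$$\|x(t)-x(s)\|^2=V(t)+V(s)-2K(s,t)\le\kappa\{V(t)-V(s)\}+8(t-s).$$

The steps within one half thus contribute at most 5 to the sum in (V2). At most one step crosses $\frac12$, and it contributes at most 4. □

### A.2 The Upper Bound for Arbitrary Measures

First let $Q_N$ be the empirical measure of pairs $(s_i,t_i)$, $i\le N$, where $2N=2^L$. Sort the $2N$ times, break ties arbitrarily, and relabel them $1,\ldots,2N$. Each label then occurs in exactly one pair, and (V1) and (V2) remain valid. Fix an integer $p\ge1$.

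*Step 1: a decomposition.* Given $K\in\mathcal K_A$, put $a_1=1$. Let $a_{r+1}$ be the first $t>a_r$ with $\|x(t)-x(a_r)\|^2>A/p$, if there is one. By (V2), these points cut the labels into at most $p$ intervals. Let $\pi t$ be the left endpoint of the interval containing $t$, and set $z(t)=x(t)-x(\pi t)$. Then

$$z(1)=0,\qquad \|z(t)\|^2\le A/p,\qquad \sum_r\|z(t_r)-z(t_{r-1})\|^2\le4A \tag{7}$$

for all increasing sequences $(t_r)$. The last bound follows by applying (V2) to $x$ and to $x\circ\pi$. Moreover,

$$K(s,t)=\{K(\pi s,t)-K(\pi s,\pi t)\}+K(s,\pi t)+\langle z(s),z(t)\rangle. \tag{8}$$

*Step 2: the first two terms.* There are at most $(2N)^p$ possible partitions. Fix one. On each strip $\{\pi s=a_r\}$, the term in braces is a function of $t$ alone, bounded by 2 and of variation at most $2A$. Apply (T1) under the conditional measure on each strip, and combine the covers. The second term is treated in the same way with $s$ and $t$ exchanged. As $K$ varies, the sum of these two terms therefore has $L_2(Q_N)$ entropy at most

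$$C(p/\varepsilon+pL). \tag{9}$$

*Step 3: the remainder.* For independent standard normal $g_i$, we claim that

$$E\sup_z\sum_{i=1}^Ng_i\langle z(s_i),z(t_i)\rangle\lesssim L\sqrt{N/p}, \tag{10}$$

where $z$ ranges over all curves satisfying (7).

For $0\le l\le L$, divide the labels into $2^l$ consecutive blocks of equal size. Let $z_l(t)$ be the value of $z$ at the left endpoint of the block containing $t$. Then $z_0=0$ and $z_L=z$. The difference $d_l=z_l-z_{l-1}$ has a constant value $d_{l,b}$ on each block $b$ of level $l$. Its nonzero values are increments of $z$ over nonoverlapping intervals, so $\sum_b\|d_{l,b}\|^2\le4A$. Telescoping gives

$$\langle z(s),z(t)\rangle=\sum_{l=1}^L\{\langle z_l(s),d_l(t)\rangle+\langle d_l(s),z_{l-1}(t)\rangle\}.$$

Fix $l$. For blocks $a,b$, let $G_{ab}$ be the sum of the $g_i$ with $s_i\in a$ and $t_i\in b$. Apply (T3) to the matrix $(G_{ab}\|d_{l,b}\|)$, and then the Cauchy–Schwarz inequality. This gives

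$$\sum_ig_i\langle z_l(s_i),d_l(t_i)\rangle\le2\sqrt{A/p}\,\sqrt{4A}\max_{f\in\{\pm1\}^{2^l}}\|G^Tf\|_2 .$$

For fixed $f$, we have $E\|G^Tf\|_2^2=N$. The coordinates of $G^Tf$ are signed sums over disjoint sets of at most $2N/2^l$ of the $g_i$. Hence $\|G^Tf\|_2$ is a Lipschitz function of $g$ with constant $(2N/2^l)^{1/2}$. Gaussian concentration yields

$$E\max_f\|G^Tf\|_2\le\sqrt N+(2N/2^l)^{1/2}(2\cdot2^l\log2)^{1/2}\le3\sqrt N.$$

The other term at level $l$ obeys the same bound, with $s$ and $t$ exchanged. Summing over $l$ proves (10).

By (T2) with $\delta=\varepsilon\sqrt N$, the remainders have $L_2(Q_N)$ entropy at most $CL^2/(p\varepsilon^2)$. Add (9) and take $p=\lceil L\varepsilon^{-1/2}\rceil$. For $\varepsilon\le1$ we obtain

$$\log\mathcal N(\varepsilon,\mathcal K_A,Q_N)\lesssim L\varepsilon^{-3/2}+L^2\varepsilon^{-1/2}. \tag{11}$$

*Step 4: general $Q$.* Let $\varepsilon\le1/2$, and suppose that $M\ge3$ members of $\mathcal K_A$ are $\varepsilon$-separated in $L_2(Q)$. Put $h=\log M$. Draw $N$ independent pairs from $Q$, where $N$ is a power of two between $64\varepsilon^{-4}h$ and $128\varepsilon^{-4}h$.

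By Hoeffding's inequality, a given squared distance falls below $\varepsilon^2/2$ in $L_2(Q_N)$ with probability at most $\exp(-N\varepsilon^4/32)\le M^{-2}$. Some sample therefore keeps all the members $\varepsilon/\sqrt2$-separated. By (11),

$$h\lesssim L\varepsilon^{-3/2}+L^2\varepsilon^{-1/2},\qquad L\lesssim\log(1/\varepsilon)+\log h.$$

Since $\log^2h\lesssim\sqrt h$, these inequalities first give $h\lesssim\varepsilon^{-3}$. Thus $L\lesssim\log(1/\varepsilon)$, and then $h\lesssim\varepsilon^{-3/2}\log(1/\varepsilon)$. With Lemma 1, this proves the upper bound in (i).

### A.3 The Upper Bound for Product Measures

Composing both arguments with the quantile function of $P$ preserves $\mathcal K_A$, so we may take $P$ uniform. By (V2), $x$ has one-sided limits everywhere, so the integrals below exist.

For $q=1,2,4,\ldots$, let $\psi_{q,j}$ be the orthonormal Haar functions with supports of length $1/q$. Include the constant function at level $q=1$. Let $T^{pq}$ be the matrix of coefficients of $K$ against $\psi_{p,i}\otimes\psi_{q,j}$. By symmetry it suffices to consider $p\le q$.

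Condition (V1) gives $\sum_j|\int K(s,t)\psi_{q,j}(t)\,dt|\lesssim q^{-1/2}$ for every $s$. Since $\sum_i\int|\psi_{p,i}|\lesssim p^{1/2}$, it follows that

$$\sum_{i,j}|T^{pq}_{ij}|\lesssim(p/q)^{1/2}. \tag{12}$$

Next, $T^{pq}_{ij}=\langle x_{p,i},x_{q,j}\rangle$, where $x_{q,j}=\int x\psi_{q,j}$. For a nonconstant Haar function whose support starts at $a_j$,

$$x_{q,j}=\sqrt q\int_0^{1/(2q)}\{x(a_j+v)-x(a_j+v+1/(2q))\}\,dv.$$

The Cauchy–Schwarz inequality and (V2) give $\sum_j\|x_{q,j}\|^2\lesssim1/q$. Hence the nuclear norm of $T^{pq}$ is at most $C(pq)^{-1/2}$.

A standard Gaussian matrix of this size has expected operator norm at most $C\sqrt q$. Apply (T2) to the nuclear norm ball and (T4) to (12). The possible matrices $T^{pq}$ then have entropy at radius $\delta$ at most

$$C\min\{pq^{1/2}\delta^{-1/2},\ pq^{-1/2}\delta^{-3/2},\ p^{-1}\delta^{-2}\}. \tag{13}$$

We may assume that $1/\varepsilon$ is a power of 4. Write $p=\varepsilon^{-1/2}2^a$ and $q=\varepsilon^{-1}2^b$ with integers $a,b$, and use the radius $\delta_{ab}=\varepsilon2^{-(|a|+|b|)/32}$. Then (13) is at most

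$$C\varepsilon^{-3/2}2^{(|a|+|b|)/16}\min\{2^{a-|b|/2},2^{-a}\}\le C\varepsilon^{-3/2}2^{-(|a|+|b|)/16},$$

because the minimum is bounded by both $2^{-|a|}$ and $2^{-|b|/4}$. These entropies sum to $O(\varepsilon^{-3/2})$, while $\sum\delta_{ab}^2\lesssim\varepsilon^2$. Parseval's identity proves the upper bound in (ii).

### A.4 The Lower Bounds

Let $d=2M+1\ge3$ and $H=\sum_{j=1}^M1/j$. Consider either of two choices:

- **(a)** $h=d$, with $d$ sufficiently large;
- **(b)** $d=3$, with $h$ any positive integer.

In both cases $h\ge H^2$. Put $p=dh$ and $S=\lceil p^2/H^2\rceil$. Then $S\ge p$ and $pS\asymp HS^{3/2}$.

**Lemma 2.** *There is a set $\Omega$ of nonnegative definite matrices of order $p+dS$, with diagonal entries at most 1 and strictly increasing rows, and there are $N$ marked positions $(a,b)$ with $a\le p<b$, such that:*

*(i) $pS/3\le N\le pS$ and $|\Omega|\ge e^{N/8}/2$;*

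*(ii) any two members differ by at most $C/S$ in every entry;*

*(iii) any two distinct members differ by at least $c/S$ at $N/4$ or more of the marked positions.*

*Proof. Step 1: trigonometric profiles.* For $k=1,\ldots,d$, define

$$\phi_k(v)=\sum_{j=1}^M\frac{\cos\{2\pi j(v-k)/d\}-\cos(2\pi jk/d)}{j}.$$

Then $\phi_k(0)=\phi_k(d)=0$ and $|\phi_k|\le2H$. The average of $\phi_k(k)$ over $k$ is $H$. Hence $\phi_k(k)\ge H/2$ for at least $d/3$ values of $k$, which we call active.

Put $\tau=2\pi v/d$ and $\tau'=2\pi v'/d$. Discrete orthogonality gives

$$\sum_k\phi_k(v)\phi_k(v')=\frac d2\sum_{j=1}^M\frac{\cos j(\tau-\tau')-\cos j\tau-\cos j\tau'+1}{j^2}.$$

Write $\nabla f(v)=f(v)-f(v-1)$. The sums $\sum_{j\le M}\sin(j\tau)/j$ are bounded uniformly in $M$ and $\tau$. The identity and its derivative in $v$ therefore give

$$\sum_k\phi_k(v)^2\le4d,\qquad\Big|\sum_k\nabla\phi_k(v)\,\phi_k(v')\Big|\le C. \tag{14}$$

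The increment $\nabla\phi_k(v)$ depends only on $v-k$ modulo $d$. Thus $\sum_{v=1}^d|\nabla\phi_k(v)|$ and $\sum_{k=1}^d|\nabla\phi_k(v)|$, for integer $v$, have a common value $\Lambda$. It satisfies

$$\Lambda\le\int_0^{2\pi}\Big|\sum_{j\le M}\sin j\tau\Big|\,d\tau\le\int_0^{2\pi}\min\{M,1/\sin(\tau/2)\}\,d\tau\lesssim H.$$

Define $\chi_k(0)=0$ and $\nabla\chi_k(v)=|\nabla\phi_k(v)|-\Lambda/d$ for $v=1,\ldots,d$. Then

$$\chi_k(d)=0,\qquad|\chi_k|\le\Lambda,\qquad\sum_k|\nabla\chi_k(v)|\le2\Lambda. \tag{15}$$

*Step 2: sign arrays.* Let $\omega=(\omega_{klw})$ be an array of signs, with $k\le d$, $l\le h$ and $w\le S$. Put $\rho_k(w,w')=\sum_l\omega_{klw}\omega_{klw'}$. Call $\omega$ balanced if $|\rho_k(w,w')|\le h/H^2$ for all $k$ and all $w\ne w'$.

In case (b), every array is balanced. In case (a), Hoeffding's inequality bounds the proportion of unbalanced arrays by $2dS^2\exp\{-h/(2H^4)\}$, which is below $1/2$ for large $d$.

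Let $N$ be the number of triples $(k,l,w)$ with $k$ active, so that $pS/3\le N\le pS$. A proportion at most $e^{-N/8}$ of all arrays differ from a given array in fewer than $N/4$ of these coordinates. Greedy selection thus gives at least $e^{N/8}/2$ balanced arrays, any two of which differ in at least $N/4$ of these coordinates.

*Step 3: covariance matrices.* Take $p$ left indices $(k,l)$, in any order. Follow them by $dS$ right indices $[w,v]$, with $w\le S$ and $1\le v\le d$, in lexicographic order. Put $\alpha=1/(SH)$, so that $\alpha^2p^2\le1/S$. With independent standard normal variables $\xi_{kl}$ and $\eta_k$, define

$$U(k,l)=p^{-1/2}(\xi_{kl}+\eta_k),\qquad U[w,v]=\alpha\sqrt p\,\Big\{\sum_{k,l}\omega_{klw}\phi_k(v)\xi_{kl}+\sum_k\chi_k(v)\eta_k\Big\}.$$

Let $G_\omega$ be the covariance matrix of $U$. Its entries between left indices lie in $[0,2/p]$ and do not depend on $\omega$. The others are

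$$G_\omega\big((k,l),[w,v]\big)=\alpha\{\omega_{klw}\phi_k(v)+\chi_k(v)\}, \tag{16}$$

$$G_\omega\big([w',v'],[w,v]\big)=\alpha^2p\sum_k\{\rho_k(w,w')\phi_k(v)\phi_k(v')+\chi_k(v)\chi_k(v')\}. \tag{17}$$

By (14), (15) and $H^2\le h$, both (16) and (17) are $O(1/S)$. In particular, all entries are $O(1/p)$.

*Step 4: monotonicity.* Let $\omega$ be balanced. Along any row, a step starting from a left index changes the entry by at most $C/p$.

Every other step can be written as a step from $[w,v-1]$ to $[w,v]$, because $U[w-1,d]=0$ and the formula for $U[w,0]$ also gives 0. In a row with a left index, (16) changes by

$$\alpha\{\omega_{klw}\nabla\phi_k(v)+|\nabla\phi_k(v)|-\Lambda/d\}\ge-\alpha\Lambda/d\ge-C/(dS).$$

In a row with a right index, the sum in (17) changes by $O(h)$, for three reasons:

- The terms in $\chi$ change by at most $2\Lambda^2\lesssim h$.
- If $w=w'$, then $\rho_k=h$ for all $k$, and (14) applies to the terms in $\phi$.
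- If $w\ne w'$, the terms in $\phi$ change by at most $(h/H^2)\cdot\Lambda\cdot2H\lesssim h$.

The entry itself thus changes by at most $C\alpha^2ph\le C/(dS)$.

Let $u_1=0$. Let $u$ increase by $1/p$ at each step starting from a left index, and by $1/(dS)$ at every other step, so that $0\le u\le2$. For a large absolute constant $C_1$ and then a large $C_2$, the matrix

$$K_\omega(a,b)=\{C_1(1+u_a)(1+u_b)+G_\omega(a,b)\}/C_2$$

is nonnegative definite, has strictly increasing rows, and has diagonal entries at most 1.

Take these matrices for the arrays selected in Step 2, and mark the positions $((k,l),[w,k])$ with $k$ active. By (16), a change in $\omega_{klw}$ changes the corresponding marked entry by at least $\alpha H/C_2=1/(C_2S)$. This proves (i) and (iii), and Step 3 gives (ii). □

We now turn these matrices into functions. Place their indices at knots $0=\tau_1<\cdots<\tau_{p+dS}=1$ and interpolate bilinearly. This amounts to interpolating $x$ linearly, so it yields members of $\mathcal M$.

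All row increments of all members of $\Omega$ lie in $[\zeta,2]$ for some $\zeta>0$. If each gap between knots is at most $\zeta/2$ times the preceding gap, the slopes along each row are nondecreasing. Every section is a convex combination of interpolated rows, so the functions lie in $\mathcal C$. If each gap is instead at least $2/\zeta$ times the preceding one, they lie in $\mathcal C^-$.

For part (i) of the theorem, use case (a), and let $Q$ be uniform on the marked pairs of knots. The functions are $c/(2S)$-separated in $L_2(Q)$, and $\log|\Omega|\gtrsim S^{3/2}\log S$. Successive available values of $S$ have bounded ratios, so the lower bound follows for all small $\varepsilon$.

For part (ii), use case (b) and step functions. Assign the left indices to equal subintervals of $[0,\frac12)$ and the right indices to equal subintervals of $[\frac12,1]$. Each marked cell has area $1/(12pS)$. The resulting members of $\mathcal M$ are $c'/S$-separated under Lebesgue measure, and $\log|\Omega|\gtrsim S^{3/2}$ for large $S$. This completes the proof of Theorem 1. □

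## B Proof of Theorem 2

**Lemma 3.** *Let $\mathcal G\subset[-b,b]^n$ satisfy $\log\mathcal N(\varepsilon,\mathcal G,Q)\le b\varepsilon^{-3/2}\log(2+1/\varepsilon)$ for all $\varepsilon>0$ and all probability measures $Q$ on $\{1,\ldots,n\}$. Let $\xi_i$ be independent and centered, with $E|\xi_i|^5\le b$. For every $\gamma>0$,*

$$E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n(\xi_ig_i-\gamma g_i^2)\le C(b,\gamma)\,r_n.$$

*Proof.* By Jensen's inequality, we may replace $\xi_i$ by its difference from an independent copy. Write this difference as $e_ia_i$, with $a_i\ge0$ and independent random signs $e_i$, and condition on the $a_i$. Split the indices into $I_0=\{a_i\le1\}$ and $I_k=\{2^{k-1}<a_i\le2^k\}$ for $k\ge1$. The supremum of the total is at most the sum of the suprema over these groups.

Fix a group $I_k$ of size $N\ge1$. Put $W(g)=\sum_{I_k}e_ia_ig_i$ and $|g|^2=N^{-1}\sum_{I_k}g_i^2$. The process $W$ is sub-Gaussian for the metric $2^k\sqrt N\,|g-g'|$. The entropy integral bound (van der Vaart and Wellner 1996, Corollary 2.2.5) gives, for $\delta\ge1/n$,

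$$\Big(E\sup_{|g|\le\delta}W(g)^2\Big)^{1/2}\lesssim2^k\sqrt N\int_0^{\delta\wedge b}\{1+\varepsilon^{-3/2}\log(2+1/\varepsilon)\}^{1/2}d\varepsilon\lesssim2^k\sqrt{N\log n}\ \delta^{1/4}.$$

Take $\delta=(\log n/N)^{2/7}$, and put $T=\sup_g|W(g)|/(|g|\vee\delta)$. Summing the preceding bound over the radii $2^j\delta$, $j\ge0$, gives $(ET^2)^{1/2}\lesssim2^k\sqrt{N\log n}\,\delta^{-3/4}$. Therefore

$$E\sup_g\{W(g)-\gamma N|g|^2\}\le E\Big(T\delta+\frac{T^2}{4\gamma N}\Big)\lesssim4^kN^{3/7}(\log n)^{4/7}.$$

The moment assumption gives $E|I_k|\lesssim n2^{-5k}$. Jensen's inequality and the convergence of $\sum_k4^k2^{-15k/7}$ finish the proof. □

Put $\xi_{ijk}=y_{ij}y_{ik}-E(y_{ij}y_{ik})$ for $j\ne k$. These variables have bounded fifth moments. Let

$$Z=\sup_{K'\in\mathcal K_A}\{2\langle\xi,K'-K\rangle_n-\tfrac14\|K'-K\|_n^2\}.$$

The expression in braces is an average over all ways of choosing one ordered pair of visits from each subject. The supremum of an average is at most the average of the suprema. For each choice, Lemma 3 applies by Theorem 1(i). Hence $EZ\lesssim r_n$.

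We have $R=K+\xi+\nu$, where $\nu(s,t)=\mu(s)\mu(t)-\hat\mu(s)\hat\mu(t)$ and $\|\nu\|_n^2\le4\|\hat\mu-\mu\|_n^2$. Fix $K^*\in\mathcal S$, and write $\Delta=\hat K-K$ and $\Delta^*=K^*-K$. The definition of $\hat K$ gives

$$\|\Delta\|_n^2\le\|\Delta^*\|_n^2+2\langle\xi+\nu,\Delta-\Delta^*\rangle_n.$$

Use $2\langle\xi,\Delta\rangle_n\le Z+\frac14\|\Delta\|_n^2$ and $E\langle\xi,\Delta^*\rangle_n=0$, together with

$$2\langle\nu,\Delta-\Delta^*\rangle_n\le\tfrac14\|\Delta\|_n^2+\|\Delta^*\|_n^2+5\|\nu\|_n^2 .$$

We obtain

$$\tfrac12E\|\Delta\|_n^2\le2\|\Delta^*\|_n^2+20E\|\hat\mu-\mu\|_n^2+Cr_n.$$

The same argument applies to $\hat\mu$, with single visits in place of pairs, (T1) in place of Theorem 1, and $\nu=0$. It gives $E\|\hat\mu-\mu\|_n^2\lesssim r_n+\inf_{\mu'\in\mathcal F}\|\mu'-\mu\|_n^2$. This proves (5).

Now suppose the schedules are independent and identically distributed. Let $g_i\in[0,4]$ be the average of $(K'-K)^2$ over the visit pairs of subject $i$, and let $g_i'$ be the same quantity for an independent schedule. Since $g_i'-2g_i=\frac32(g_i'-g_i)-\frac12(g_i+g_i')$, symmetrization with random signs $e_i$ gives

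$$E\sup_{K'\in\mathcal K_A}\{\|K'-K\|^2-2\|K'-K\|_n^2\}\le E\sup_{K'}\frac1n\sum_i(3e_ig_i-g_i)\le E\sup_{K'}\frac1n\sum_i\Big(3e_ig_i-\frac{g_i^2}4\Big).$$

Replacing $K'$ by $K''$ changes $g_i$ by at most four times the root mean square of $K'-K''$ over those pairs. Conditionally on the schedules, Theorem 1 and Lemma 3 therefore bound the last expression by $Cr_n$. The mean is handled in the same way. Combine these bounds with the expectation of (5), using $E\inf\le\inf E$. □

## C Proof of Theorem 3

Let $m_i,\Sigma_i$ be the true mean vector and covariance matrix of subject $i$, and let $m_i',\Sigma_i'$ correspond to $\theta'$. The means are bounded, and all covariance eigenvalues lie in $[\sigma_0^2,J+1]$. The formula for the divergence between normal laws gives

$$\mathrm{KL}(P_i^\theta,P_i^{\theta'})\asymp\|m_i'-m_i\|_2^2+\|\Sigma_i'-\Sigma_i\|_F^2. \tag{18}$$

With $Z_i=y_i-m_i$, the Gaussian log likelihood $\ell_i$ satisfies

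$$\ell_i(\theta')-\ell_i(\theta)=-\mathrm{KL}(P_i^\theta,P_i^{\theta'})+W_i(\theta'),$$

where

$$W_i(\theta')=Z_i^T\Sigma_i'^{-1}(m_i'-m_i)-\tfrac12\operatorname{tr}\{(\Sigma_i'^{-1}-\Sigma_i^{-1})(Z_iZ_i^T-\Sigma_i)\}.$$

After padding with zeros, $W_i$ is a sum of $J+J^2$ terms of the form $\xi_ig_i(\theta')$. In each term, the $\xi_i$ are independent, centered, and have bounded fifth moments. The coefficient $g_i$ is a bounded Lipschitz function of $(m_i',\Sigma_i')$ that vanishes at the truth. By (18), $g_i^2\lesssim\mathrm{KL}(P_i^\theta,P_i^{\theta'})$.

A probability measure on the subjects induces one on visit times and one on pairs of visit times, diagonal pairs included. Cover $\mu'$ under the first by (T1), cover $K'$ under the second by Theorem 1, and cover $\sigma'^2$ by a grid. This verifies the entropy condition of Lemma 3 for each of the $J+J^2$ families. Taking $\gamma$ small enough, we get

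$$E\sup_{\theta'\in\Theta}\Big\{\frac1n\sum_iW_i(\theta')-\frac12\mathcal D_n(\theta')\Big\}\le Cr_n .$$

For any $\theta^*\in\Theta$, the definition of $\tilde\theta$ now gives

$$-\mathcal D_n(\theta^*)\le E\,\frac1n\sum_i\{\ell_i(\tilde\theta)-\ell_i(\theta)\}\le-\tfrac12E\,\mathcal D_n(\tilde\theta)+Cr_n,$$

which proves (6). □

## D Proof of Corollary 1

Let $T_t$ be a binomial $(m-1,t)$ variable divided by $m-1$. Put $x_m(t)=Ex(T_t)$, $\mu_m(t)=E\mu(T_t)$ and $K_m(s,t)=\langle x_m(s),x_m(t)\rangle$. These have the form (3), with coefficients equal to the values of $\mu$ and $K$ on an equally spaced grid. They therefore belong to the sieve. Also,

$$|K_m(s,t)-K(s,t)|\le\|x_m(s)-x(s)\|+\|x_m(t)-x(t)\|. \tag{19}$$

For (i), first replace $x$ and $\mu$ by their linear interpolants at the visit times and at 0 and 1. This preserves the shapes and the values at the design. The interpolants are continuous, so their Bernstein polynomials converge uniformly. By (18) and (19), the approximation errors in (5) and (6) tend to zero.

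For (ii), let $u(t)$ be the supremum of the sums in (V2) over sequences in $[0,t]$. Then $u$ is nondecreasing, $0\le u\le A$, and $\|x(t)-x(s)\|^2\le|u(t)-u(s)|$. By Jensen's inequality,

$$\|x_m(t)-x(t)\|^2\le\int_0^AP\big(1\{u(T_t)>v\}\ne1\{u(t)>v\}\big)\,dv.$$

If the two indicators differ, then $|T_t-t|\ge|t-\tau_v|$, where $\tau_v=\inf\{s:u(s)>v\}$. By Chebyshev's inequality, this has probability at most $\min[1,\{4(m-1)(t-\tau_v)^2\}^{-1}]$. Integrating in $t$ gives

$$\int_0^1\|x_m(t)-x(t)\|^2dt\le2A(m-1)^{-1/2}.$$

The same argument applies to $\mu$, whose quadratic variation is at most $2A$. By (18), (19) and the bound on the marginal densities, the expected approximation errors are $O(m^{-1/2})$. □

## E Proof of Theorem 4

We use Fano's inequality in the following form. Suppose that $|\Omega|\ge16$ hypotheses have pairwise divergences at most $\frac14\log|\Omega|$. Then every test errs with probability at least $1/2$ under some hypothesis. If the parameters are also $\delta$-separated, every estimator has maximal squared risk at least $\delta^2/8$.

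*Part (i).* Use Lemma 2 in case (a), embedded in $\mathcal S$ as in Appendix A.4. Choose the smallest admissible $d$ with $HS^{7/2}\ge C_3n$, where $C_3$ is a large constant. Then

$$HS^{7/2}\asymp n,\qquad H\asymp\log n,\qquad S^{-2}\asymp r_n,$$

and $N\le n$ for large $n$. Observe each subject at one marked pair of knots, using every marked pair at least $n/(2N)$ times. By Lemma 2(iii), distinct hypotheses have squared distance at least $cS^{-2}$ in $\|\cdot\|_n$.

By Lemma 2(ii) and (18), the divergence between two laws of the full sample is at most $CnS^{-2}\le C'N/C_3$. For large $C_3$ this is at most $\frac14\log|\Omega|$. Fano's inequality proves the first claim. The second follows because (18) gives $\mathcal D_n(\theta')\gtrsim\|K'-K\|_n^2$.

*Part (ii), lower bound.* Take $\mu=0$, fix $\sigma$, and use the step functions from case (b). Choose $S\asymp n^{2/7}$ with a sufficiently large constant. The pairwise divergences are at most $CnS^{-2}$, while $\log|\Omega|\gtrsim S^{3/2}$ and the squared separation is at least $cS^{-2}$. Fano's inequality gives the bound $cn^{-4/7}$.

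*Part (ii), upper bound.* We use the Le Cam–Birgé theorem (Birgé 1983). If a family of distributions has Hellinger entropy at most $n\varepsilon^2$ at radius $\varepsilon$, and $n\varepsilon^2\ge1$, then some estimator with values in the family has squared Hellinger risk at most $C\varepsilon^2$ from $n$ independent observations.

On the parameter range of (18), the squared Hellinger distance between normal laws has the same order as the right side of (18). It is bounded above by the divergence. For the lower bound, apply

$$|E_Pf-E_{P'}f|^2\le2(E_Pf^2+E_{P'}f^2)\int(\sqrt{dP}-\sqrt{dP'})^2$$

to the coordinates and their products.

Write $V(t)=K(t,t)$, and average over the uniform visit times. The squared Hellinger distance between the laws of one subject's times and responses is then of order

$$\int(\mu'-\mu)^2+\iint(K'-K)^2+\int(V'+\sigma'^2-V-\sigma^2)^2 .$$

Here primes denote the second parameter value. For $K\in\mathcal M$, the function $V$ is nondecreasing. By (T1) and Theorem 1(ii), the family has Hellinger entropy at most $C\varepsilon^{-3/2}$. Take $\varepsilon=C_4n^{-2/7}$ with $C_4$ large. The covariance component of the resulting estimator has integrated squared risk $O(n^{-4/7})$. □
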